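# When the Ratio Statistic Is Necessary: Minimax Bounds for Risk-Sensitive Reinforcement Learning with Time-Homogeneous Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning (RL) with the exponential utility over $K$ episodes of an MDP with $S$ states, $A$ actions, horizon $H$ and risk parameter $\beta$. Hu and Leung (2023) bound the regret through two one-step statistics of the exponential value function: a coefficient of variation $c$ and a maximum-to-mean ratio $\lambda$. Their bound multiplies up to $H-1$ such ratios, and they ask whether $\lambda$ is needed at all. We answer this question for time-homogeneous kernels and known, possibly time-dependent rewards, when both statistics are bounded for every policy.

We give an explicit quantity $\Gamma(S,H,c,\lambda)$ that determines the minimax rates up to logarithms and a polynomial of absolute degree in $S,H,c,|\beta|$. The error of the best learned policy is $\Gamma\sqrt{A/K}/|\beta|$. The regret is $\Gamma\sqrt{AK}/|\beta|$ if some optimal policy is stationary. Without that assumption it is $(\Gamma^2A)^{1/3}K^{2/3}/|\beta|$, for $K$ up to $(1+c^2)^{H/(8S)}$. The lower bounds require $S\ge5$, $A\ge 2$, $H\ge8$, $c^2\ge3/H$, $|\beta|\ge\ln(1+c^2)+4S^2\ln(\lambda H)/H$, and $K$ above an explicit threshold.

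For fixed $S$ and $c$, and $1+c^2\le\lambda\le H$, we have $\Gamma=\Theta((\lambda H)^{(S-1)/2})$. The exponential dependence on the horizon thus disappears, while $\lambda$ is necessary with an exponent linear in $S$. The quantity $\Gamma$ reaches its $\lambda$-free maximum $(1+c^2)^{(H-1)/2}$ exactly when $(S-1)/(H-1)$ reaches an explicit threshold.

## 1 INTRODUCTION

A risk-sensitive agent cares about the distribution of its total reward $R$, and not only about the mean. Under the exponential utility (Howard and Matheson, 1972), it evaluates a policy $\pi$ by

$$V^\pi=\frac1\beta\ln\mathbb E_\pi[e^{\beta R}]. \tag{1}$$

Positive $\beta$ describes risk seeking and negative $\beta$ risk aversion. Rare trajectories can dominate (1), so the worst-case regret is exponential in $|\beta|H$ (Fei et al., 2020).

Hu and Leung (2023) identify easier instances through the one-step behavior of $e^{\beta V}$. With $T=KH$, they state the regret bound

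$$\tilde O\Big(\frac1{|\beta|}\max_h\{\lambda_2\cdots\lambda_h\,c^*_{v,h+1}\}\sqrt{\max\{SA,H\}HT}\Big) \tag{2}$$

for large $T$. Here $c^*_{v,h+1}$ is a coefficient of variation and $\lambda_{h+1}$ is a maximum-to-mean ratio. Their lower bound involves only $\max_hc^*_{v,h+1}$, and they leave open whether the ratios are necessary. If all ratios equal 2, the two bounds are exponentially far apart.

The product in (2) arises from paying for a change of measure at every timestep. When all timesteps share one kernel, this can be very wasteful. Consider, along a trajectory, the probability of still reaching a given state. This probability can exceed all its earlier values only on a first visit to some state, hence at most $S-1$ times. We turn this observation into a sharp inequality and construct MDPs that nearly attain it.

Our contributions, for time-homogeneous kernels and known rewards, are as follows.

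1. We define a growth factor $\Gamma$ and prove a change-of-measure inequality with constant $\Gamma$ (Lemma 3). It gives upper bounds for both signs of $\beta$ in which no term contains $e^{|\beta|H}$ (Theorem 1).

2. We prove lower bounds with the same $\Gamma$, under the conditions in the abstract (Theorem 2). The remaining gap is a polynomial of absolute degree and does not involve $\lambda$.

3. We determine when $\lambda$ matters. For fixed $S$, $c$ and $|\beta|>\ln(1+c^2)$, raising $\lambda$ from $1+c^2$ to $H$ multiplies the minimax regret by $H^{S/3-O(1)}$ at $K=H^{4S}$. The factor is $H^{S/2-O(1)}$ when some optimal policy is stationary (Corollary 2.1). Proposition 1 gives the exact number of states at which $\lambda$ drops out of $\Gamma$.

### 1.1 Related Works

Worst-case regret for (1) is studied by Fei et al. (2020, 2021) and Liang and Luo (2024). Essakine and Vernade (2026) obtain tight sample complexity with the factor $e^{|\beta|G_{\max}}$, where $G_{\max}$ is the largest return. They observe that their analysis is governed by the $\chi^2$-divergence between the tilted and the nominal trajectory laws. That divergence can be exponential in $H$ with two states and constant $c,\lambda$, whereas $\Gamma$ is then polynomial. Bahrami et al. (2026) find the optimal exponential factor for discounted MDPs with a generative model.

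The closest method is that of Du et al. (2023) for iterated CVaR. They decompose the regret under a distorted visitation law, bound its density by a product over the horizon, and prove lower bounds with a bandit at the end of a chain. Their chain spends a new state on each timestep of its length. Li et al. (2021) use time-homogeneity to compare reaching probabilities across horizons in risk-neutral RL.

We also borrow several standard devices:

- exploration by planning in the known part of a model (Kearns and Singh, 2002);
- the special-function method for martingale inequalities (Burkholder, 1984);
- a waiting state in hard instances (Domingues et al., 2021);
- the averaging argument for bandit lower bounds (Auer et al., 2002).

## 2 PRELIMINARIES

### 2.1 Episodic MDP

An MDP has $S\ge2$ states, $A$ actions, horizon $H\ge2$ and a fixed initial state $s_1$. The kernel $P(s'|s,a)$ is unknown and does not depend on the timestep. The rewards $r_h(s,a)\in[0,1]$ are known and may depend on it. We write $[Pf](s,a)=\sum_{s'}P(s'|s,a)f(s')$.

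A policy is a sequence of maps $\pi_1,\dots,\pi_H$ from states to actions. It is *stationary* if these maps coincide. In episode $k$ the learner selects a policy $\pi^k$, possibly at random, and observes the states up to $s_{H+1}$.

### 2.2 Risk-sensitive Reinforcement Learning

Let $Z^\pi_h=e^{\beta V_h^\pi}$. Then $Z^\pi_{H+1}=1$ and

$$Z_h^\pi(s)=e^{\beta r_h(s,\pi_h(s))}[PZ^\pi_{h+1}](s,\pi_h(s)).$$

We abbreviate $Z^\pi=Z_1^\pi(s_1)$, $V^\pi=V_1^\pi(s_1)$ and $V^*=\max_\pi V^\pi$. The regret is $\mathrm{Regret}(K)=\sum_{k\le K}(V^*-V^{\pi^k})$.

Define the one-step likelihood ratio

$$L_h^\pi(s,a,s')=\frac{Z^\pi_{h+1}(s')}{[PZ_{h+1}^\pi](s,a)},$$

which has mean one under $P(\cdot|s,a)$. In the notation of Hu and Leung, $c^\pi_{v,h+1}$ is its largest standard deviation over $(s,a)$. Their $\lambda_{h+1}$ is its largest value over all policies and all transitions of positive probability.

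For $c>0$ put $\kappa=\sqrt{1+c^2}$. Let $\mathcal M(c,\lambda)$ be the class of MDPs in which, for all $\pi,h,s,a$,

$$\sum_{s'}P(s'|s,a)L_h^\pi(s,a,s')^2\le\kappa^2,\qquad L_h^\pi(s,a,s')\le\lambda\ \text{ if }P(s'|s,a)>0. \tag{3}$$

The second condition bounds the second moment by $\lambda$, so we always take $\lambda\ge\kappa^2$. Let $\mathcal M_{\rm st}(c,\lambda)$ be the subclass in which a stationary policy attains $V^*$.

### 2.3 The Growth Factor

For $\eta\ge0$ and $0<\ell\le\lambda$, define

$$\rho=\frac{\eta+\frac12(\ell+\kappa^2/\ell)}{\eta+1},\qquad g=\frac{\eta+1}{\sqrt{1+2\eta\ell/\lambda}}. \tag{4}$$

Both are at least one. Our analysis pays $\rho$ for each timestep and $g$ for each state. Accordingly, let

$$\Gamma=\inf_{\eta,\ell}\ \rho^{H-1}g^{S-1}. \tag{5}$$

The following proposition, proved in Appendix C, describes its size.

**Proposition 1** (Size of $\Gamma$).

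*(i) We have $\Gamma\le\kappa^{H-1}$, with equality if and only if*

$$\frac{S-1}{H-1}\ge w^*:=\frac{\lambda(\kappa-1)}{\kappa(\lambda-\kappa)}.$$

*(ii) Suppose that $\nu:=(H-1)/(S-1)\ge1$. Then*

$$\mu^{S-1}\le\Gamma\le(e+e\mu)^{S-1},\qquad\text{where }\ \mu=\min\Big\{(\kappa-1)\nu,\ \sqrt{\lambda\nu(1-1/\kappa)}\Big\}.$$

## 3 LOWER-CONFIDENCE ALGORITHMS FOR RISK-SENSITIVE RL

Fix a failure probability $p\in(0,1)$ and set

$$\iota=\ln(4S^2AK/p),\qquad B=4\kappa HS^{3/2}\sqrt\iota\,\Gamma.$$

In every episode, the learner stores the transition that follows the first occurrence of each pair $(s,a)$. Let $N_k(s,a)$ count the samples stored before episode $k$. Let $N_k^+=\max\{N_k,1\}$, and let $\hat P_k$ be the empirical kernel. Define

$$\underline P_k(s'|s,a)=\Big(\sqrt{\hat P_k(s'|s,a)}-\sqrt{\iota/N_k(s,a)}\Big)_+^2,$$

with $\underline P_k(\cdot|s,a)=0$ if $N_k(s,a)=0$. This kernel is substochastic, and we regard the missing mass as killing the trajectory.

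Let $\underline Z_k^\pi$ be $Z^\pi$ computed with $\underline P_k$ in place of $P$. Let $d_k^\pi(s)$ be the probability under $\underline P_k$ and $\pi$ of visiting $s$ by timestep $H$. Put

$$d_k(s)=\max_\pi d_k^\pi(s),\qquad U_k=\max_{s,a}\frac{d_k(s)}{N_k^+(s,a)},\qquad U_k^\pi=\max_s\frac{d_k^\pi(s)}{N_k^+(s,\pi(s))},$$

where the last definition is for stationary $\pi$.

**Algorithm 1** (Explore and plan).

1. In episode $k$, choose a pair $(s,a)$ attaining $U_k$.
2. Follow a policy attaining $d_k(s)$, and play $a$ whenever the state is $s$.
3. At the end, take the episode $k$ with the smallest $U_k$. Return a policy $\hat\pi$ that maximizes $\underline Z_k^\pi$ if $\beta>0$, and minimizes it if $\beta<0$.

**Algorithm 2** (Optimism over stationary policies).

1. In episode $k$, put $\epsilon_k(\pi)=B\sqrt{U_k^\pi}$ for each stationary $\pi$.
2. Give $\pi$ the index $\beta^{-1}\ln\underline Z_k^\pi+2\epsilon_k(\pi)/|\beta|$ if $\epsilon_k(\pi)\le1/2$, and $+\infty$ otherwise.
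3. Play a policy of largest index.

Algorithm 1 uses only dynamic programming and needs neither $c$ nor $\lambda$. Algorithm 2 needs both, and we make no claim about its running time.

Let $o_k(s,a)$ be the true probability that $\pi^k$ uses $(s,a)$ during an episode. The next lemma is proved in Appendix A.

**Lemma 1** (Successful event). *For any learner, with probability at least $1-p$,*

$$0\le P(s'|s,a)-\underline P_k(s'|s,a)\le4\sqrt{\frac{P(s'|s,a)\,\iota}{N_k^+(s,a)}}\quad\text{for all }k\le K\text{ and }s,a,s', \tag{6}$$

$$\sum_{k\le K}\sum_{s,a}\frac{o_k(s,a)}{N_k^+(s,a)}\le6SA\iota. \tag{7}$$

## 4 REGRET ANALYSIS

An estimation error at a state affects the value in proportion to the probability of that state under the kernel tilted by $L_h^\pi$. The error itself scales with the inverse square root of the probability of reaching the state. We show that the product of these two quantities is at most $\Gamma$.

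**Lemma 2** (One step). *Fix $\eta,\ell$ as in (4), and let $0\le x\le y$. Suppose that $\omega_i\ge0$, $x_i\ge0$ and $L_i\in(0,\lambda]$ satisfy*

$$\sum_i\omega_iL_i\le1,\qquad\sum_i\omega_iL_i^2\le\kappa^2,\qquad\sum_i\omega_ix_i\le x.$$

*Then*

$$\sum_i\omega_iL_i\max\Big\{\eta\sqrt y+\sqrt{x_i},\ \frac{\eta+1}g\sqrt{x_i}\Big\}\le\rho\,(\eta\sqrt y+\sqrt x).$$

*Proof.* If $x=0$, then $x_i=0$ whenever $\omega_i>0$, and the claim is immediate. Otherwise set

$$E_i=\eta\sqrt y+\frac{L_i\sqrt x}{2\ell}+\frac{\ell x_i}{2L_i\sqrt x}.$$

The AM–GM inequality gives $E_i\ge\eta\sqrt y+\sqrt{x_i}$. Since $y\ge x$ and $L_i\le\lambda$, it also gives

$$E_i\ge\Big(\eta+\frac{L_i}{2\ell}\Big)\sqrt x+\frac{\ell x_i}{2L_i\sqrt x}\ge\sqrt{\Big(1+\frac{2\eta\ell}{L_i}\Big)x_i}\ge\frac{\eta+1}g\sqrt{x_i}.$$

With $b=\frac12(\ell+\kappa^2/\ell)\ge1$, the three constraints yield $\sum_i\omega_iL_iE_i\le\eta\sqrt y+b\sqrt x$. Finally, $(\eta+bt)/(\eta+t)$ is nondecreasing in $t=\sqrt{x/y}\in(0,1]$ and equals $\rho$ at $t=1$. ∎

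**Lemma 3** (Change of measure with few states). *Let $P'$ be a time-homogeneous substochastic kernel on $S$ states. Suppose that, on its support, the weights $L_h(s,a,s')$ lie in $(0,\lambda]$, and that every row satisfies $\sum_{s'}P'L_h\le1$ and $\sum_{s'}P'L_h^2\le\kappa^2$. For a policy $\pi$, let $Q$ be the law of the killed chain started at $s_1$ with transition probabilities*

$$P'(s'|s,\pi_h(s))\,L_h(s,\pi_h(s),s').$$

*Let $d(z)$ be the largest probability under $P'$, over all policies, of visiting $z$ by timestep $H$. Then*

$$Q(s_h=z)\le\Gamma\sqrt{d(z)}\qquad\text{for all }z\text{ and all }h\le H.$$

*Proof.* Let $D_H$ be the indicator of $z$. For $h<H$, let $D_h(z)=1$ and $D_h(s)=\max_a[P'D_{h+1}](s,a)$ for $s\ne z$. Then $D_1(s_1)=d(z)$ and $[P'D_{h+1}](s,a)\le D_h(s)$.

The same monotone operator is applied at every timestep, and $D_{H-1}\ge D_H$. Hence $D_h\ge D_{h+1}$ for all $h$.

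Put $X_h=D_h(s_h)$ and $Y_h=\max_{i\le h}X_i$. Call a timestep $h\ge2$ a *record* if $X_h>Y_{h-1}$, and let $R_h$ count the records up to $h$. If $s_h=s_i$ for some $i<h$, then $X_h\le X_i$. Records therefore occur only at first visits, so $R_h\le S-1$.

Define

$$\Phi_h=\rho^{-(h-1)}g^{-R_h}\big(\eta\sqrt{Y_h}+\sqrt{X_h}\big),$$

with $\Phi_h=0$ after killing. On survival, $\rho^hg^{R_h}\Phi_{h+1}$ equals $(\eta+1)\sqrt{X_{h+1}}/g$ if $h+1$ is a record, and $\eta\sqrt{Y_h}+\sqrt{X_{h+1}}$ otherwise. By Lemma 2, $\Phi$ is a nonnegative supermartingale under $Q$.

It starts at $(\eta+1)\sqrt{d(z)}$. On the event $s_h=z$ we have $X_h=Y_h=1$, so $\Phi_h\ge(\eta+1)\rho^{-(H-1)}g^{-(S-1)}$. Apply Markov's inequality and take the infimum over $\eta,\ell$. ∎

**Lemma 4** (Relative error). *Let the MDP belong to $\mathcal M(c,\lambda)$, and suppose that (6) holds. Then, for every $\pi$ and $k$,*

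$$\big(1-B\sqrt{U_k}\big)Z^\pi\le\underline Z_k^\pi\le Z^\pi.$$

*For stationary $\pi$, the same holds with $U_k^\pi$ in place of $U_k$.*

*Proof.* Along a trajectory of $\pi$, the product $\prod_hL_h^\pi$ telescopes to $e^{\beta R}/Z^\pi$. Thus $\underline Z_k^\pi/Z^\pi$ is the survival probability of the chain with kernels $\underline P_kL_h^\pi$.

By (3), (6) and the Cauchy–Schwarz inequality, this chain is killed at $(h,s)$ with conditional probability

$$\sum_{s'}(P-\underline P_k)L_h^\pi\le4\kappa\sqrt{\frac{S\iota}{N_k^+(s,\pi_h(s))}}.$$

By Lemma 3, it is at $s$ at timestep $h$ with probability at most $\Gamma\sqrt{d_k(s)}$. Summing over the $HS$ pairs $(h,s)$ proves the first claim. For the second, apply Lemma 3 to the one-action kernel $\underline P_k(\cdot|s,\pi(s))$. ∎

## 5 MAIN RESULTS

Set

$$G=10\kappa HS^2\iota\cdot\Gamma\sqrt A,\qquad \underline G=\frac{\Gamma\sqrt A}{\kappa^{12}H^5}.$$

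We begin with the upper bounds, which are proved in Appendix B.

**Theorem 1** (Upper bounds). *Let $\beta\ne0$. Each statement below holds with probability at least $1-p$.*

*(a) On $\mathcal M(c,\lambda)$, if $K\ge4G^2$, the output of Algorithm 1 satisfies*

$$V^*-V^{\hat\pi}\le\frac{2G}{|\beta|\sqrt K}.$$

*(b) On $\mathcal M_{\rm st}(c,\lambda)$, Algorithm 2 satisfies*

$$\mathrm{Regret}(K)\le\frac{4G\sqrt K}{|\beta|}+4HG^2.$$

*(c) On $\mathcal M(c,\lambda)$, running Algorithm 1 for $\min\{K,\lceil(GK)^{2/3}\rceil\}$ episodes and then repeating its output gives*

$$\mathrm{Regret}(K)\le2\Big(H+\frac1{|\beta|}\Big)(GK)^{2/3}.$$

From (3) alone, the product in (2) can only be bounded by $\lambda^{H-1}$. By Proposition 1, $\Gamma$ never exceeds the square root of this number, and it is polynomial in $H$ for fixed $S$ and $c$.

The next theorem shows that $\Gamma$ is the limit of such improvements. Its proof is in Appendix D.

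**Theorem 2** (Information-theoretic lower bounds). *Let $S\ge5$, $A\ge2$, $H\ge8$, $c^2\ge3/H$, $\lambda\ge1+c^2$, and*

$$|\beta|\ge\ln(1+c^2)+\frac{4S^2}H\ln(\lambda H). \tag{8}$$

*Put $K_0=A(\lambda^2+2\lambda H)^S$. There is an absolute constant $c_0>0$ such that the following hold for every learner, even one that knows $c$ and $\lambda$.*

*(a) If $K\ge K_0$, then on some MDP in $\mathcal M_{\rm st}(c,\lambda)$ the policy returned after $K$ episodes satisfies*

$$\mathbb E[V^*-V^{\hat\pi}]\ge\frac{c_0\underline G}{|\beta|\sqrt K}.$$

*(b) If $K\ge K_0$, then on some MDP in $\mathcal M_{\rm st}(c,\lambda)$,*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{c_0\underline G\sqrt K}{|\beta|}.$$

*(c) If $K_0^{3/2}/\underline G\le K\le\kappa^{H/(4S)}$, then on some MDP in $\mathcal M(c,\lambda)$,*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{c_0(\underline GK)^{2/3}}{H|\beta|}.$$

The ratio $G/\underline G=10\kappa^{13}H^6S^2\iota$ does not depend on $\lambda$, and its degree does not depend on $S$. Part (c) shows that the stationarity assumption in Theorem 1(b) cannot be dropped. Condition (8) admits, for example, $c=1$ and $\beta=\pm1$ once the horizon is long enough.

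The long-horizon case takes a simple form, derived in Appendix C.

**Corollary 2.1.** *Fix $S\ge5$, $A\ge2$, $c>0$ and $|\beta|>\ln(1+c^2)$. Let $H$ be sufficiently large, $1+c^2\le\lambda\le H$, and $K\ge H^{4S}$. Up to a factor $H^{O(1)}\ln K$ with an absolute exponent, the minimax expected regret is*

$$(\lambda H)^{S/2}\sqrt K\quad\text{on }\mathcal M_{\rm st}(c,\lambda),$$

*and, provided that $K\le\kappa^{H/(4S)}$, it is*

$$(\lambda H)^{S/3}K^{2/3}\quad\text{on }\mathcal M(c,\lambda).$$

*Both statements remain true if the bound $c$ is imposed only on the optimal value function, as in (2).*

Thus, when $S$ exceeds an absolute constant, two classes with the same bound on the coefficient of variation can have minimax regrets that differ by $H^{\Omega(S)}$. No bound that omits $\lambda$ is tight for both.

## 6 CONCLUSIONS

For time-homogeneous kernels and under the conditions of Theorem 2, the statistics of Hu and Leung determine the minimax rates through the single quantity $\Gamma$, up to polynomial factors. For long horizons the ratio $\lambda$ is necessary, but its exponent is governed by the number of states and not by the horizon. It drops out of $\Gamma$ once $(S-1)/(H-1)\ge w^*$.

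The effect relies on the kernel being shared across timesteps, and we do not claim it for the worst case over time-dependent kernels. Our hard instances use time-dependent rewards. We leave open the case of time-independent rewards, the exact polynomial factors, and the regret on $\mathcal M(c,\lambda)$ outside the range of Theorem 2(c).

## A PROOF OF LEMMA 1

*Proof.* The stored successors of a pair $(s,a)$ may be regarded as an initial segment of an i.i.d. sequence with law $P(\cdot|s,a)$. For a fixed sample size $N$ and successor $s'$, Chernoff's bound gives $N\,\mathrm{kl}(\hat P,P)\le\iota$ except with probability $2e^{-\iota}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy, which satisfies $\mathrm{kl}(\hat P,P)\ge(\sqrt{\hat P}-\sqrt P)^2$.

By a union bound, with probability at least $1-p/2$,

$$\sqrt P-2\sqrt{\iota/N}\le\sqrt{\underline P}\le\sqrt P$$

for all entries and all $1\le N\le K$. This gives (6), which is trivial when $N=0$.

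For (7), fix $(s,a)$. Let $W_k\in[0,1]$ be the indicator that episode $k$ uses this pair, divided by $N_k^+(s,a)$. Then $\sum_kW_k\le2+\ln K$. Given the past and $\pi^k$, its conditional mean is $\bar W_k=o_k(s,a)/N_k^+(s,a)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(\bar W_i/2-W_i)\big)$ is a supermartingale. Except with probability $p/(2SA)$, therefore,

$$\sum_k\bar W_k\le4+2\ln K+2\ln(2SA/p)\le6\iota.$$

A union bound over $(s,a)$ completes the proof. ∎

## B PROOF OF THEOREM 1

*Proof.* We work on the event of Lemma 1. Note that $6SA\iota B^2\le G^2$.

(a) Since $\underline P_k\le P$, the pair selected in episode $k$ satisfies $o_k(s,a)\ge d_k(s)$. Hence (7) gives $\sum_kU_k\le6SA\iota$. The episode used for planning thus has $B\sqrt{U_k}\le\epsilon:=G/\sqrt K\le1/2$.

Let $\pi^*$ be optimal. Lemma 4 gives

$$Z^{\hat\pi}\ge\underline Z_k^{\hat\pi}\ge\underline Z_k^{\pi^*}\ge(1-\epsilon)Z^{\pi^*}\quad\text{if }\beta>0,$$

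$$(1-\epsilon)Z^{\hat\pi}\le\underline Z_k^{\hat\pi}\le\underline Z_k^{\pi^*}\le Z^{\pi^*}\quad\text{if }\beta<0.$$

In both cases, $|\beta|(V^*-V^{\hat\pi})\le-\ln(1-\epsilon)\le2\epsilon$.

(b) By Lemma 4, a finite index of $\pi$ lies between $V^\pi$ and $V^\pi+4\epsilon_k(\pi)/|\beta|$. Some stationary policy is optimal, so the index of $\pi^k$ is at least $V^*$.

Write $\epsilon_k=\epsilon_k(\pi^k)$. Episode $k$ has regret at most $4\epsilon_k/|\beta|$ if $\epsilon_k\le1/2$, and at most $H\le4H\epsilon_k^2$ otherwise. Since $d_k^{\pi^k}(s)\le o_k(s,\pi^k(s))$, inequality (7) gives $\sum_k\epsilon_k^2\le G^2$. The claim follows from the Cauchy–Schwarz inequality.

(c) If $K<8G^2$, the regret is at most $HK\le2H(GK)^{2/3}$. Otherwise $4G^2\le(GK)^{2/3}\le K/2$, and exploration costs at most $2H(GK)^{2/3}$. By the proof of (a), with the same $\iota$, the remaining episodes cost at most $2GK/(|\beta|(GK)^{1/3})$ in total. ∎

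## C PROOFS OF PROPOSITION 1 AND COROLLARY 2.1

*Proof of Proposition 1.* Let $u^*=\kappa(\kappa-1)/(\lambda-\kappa)\le1$. For $0<u\le u^*$, put $\xi=\lambda(\kappa-1+u)/(u\kappa)$. Apply Lemma 2 with $x=y=1$ and the two triples

$$(\omega_i,L_i,x_i)=\big((1-u)/\kappa,\ \kappa,\ 1\big)\quad\text{and}\quad\big(u/\lambda,\ \lambda,\ \xi\big).$$

Use the first term of the maximum for the first triple and the second term for the second. For every admissible $(\eta,\ell)$, this gives

$$1-u+u\sqrt\xi/g\le\rho. \tag{9}$$

(i) The choice $(\eta,\ell)=(0,\kappa)$ gives $\Gamma\le\kappa^{H-1}$.

At $u=u^*$ we have $u\sqrt\xi=\kappa w^*$ and $1-u=\kappa(1-w^*)$. By (9) and the weighted AM–GM inequality, $\rho\ge\kappa g^{-w^*}$. Since $g\ge1$, equality holds in (i) when $S-1\ge w^*(H-1)$.

In the opposite case, consider the derivative of $\ln(\rho^{H-1}g^{S-1})$ in $\eta$ at $(0,\kappa)$. It equals $(S-1)(1-\kappa/\lambda)-(H-1)(1-1/\kappa)<0$, so the inequality is strict.

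(ii) We have $\Gamma^{1/(S-1)}=\inf\rho^\nu g$. The choice $\eta=\nu\big(\frac12(\ell+\kappa^2/\ell)-1\big)$ makes $\rho^\nu\le e$. With $\ell=\kappa$, it gives $g\le1+\eta=1+(\kappa-1)\nu$. With $\ell=\kappa^2$, it gives

$$g\le1+\sqrt{\eta\lambda/(2\ell)}=1+\tfrac12\sqrt{\lambda\nu(1-\kappa^{-2})}\le1+\sqrt{\lambda\nu(1-1/\kappa)}.$$

This proves the upper bound.

For the lower bound, take $u=\min\{1/\nu,\ \kappa(\kappa-1)/\lambda\}\le u^*$. Bernoulli's inequality and (9) give

$$\rho^\nu g\ge\nu(\rho-1+u)g\ge\nu u\sqrt\xi\ge\nu\sqrt{u\lambda(1-1/\kappa)}=\mu.\qquad∎$$

*Proof of Corollary 2.1.* Proposition 1(ii) gives $\Gamma=\Theta((\lambda H)^{(S-1)/2})$, with constants depending on $S$ and $c$. For large $H$, the hypotheses of Theorem 2 hold, and both $K_0$ and $K_0^{3/2}/\underline G$ are at most $H^{4S}$.

Use Theorem 1 with $p=1/K$, so that the failure event contributes at most $H$ to the expected regret. We have $HG=O(\sqrt K)$, so the additive term in Theorem 1(b) is absorbed. Both rates follow.

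The class in which only the optimal value function obeys the bound $c$ lies between $\mathcal M(c,\lambda)$ and $\mathcal M(\sqrt{\lambda-1},\lambda)$. For the latter class, $\kappa\le\sqrt H$ and $\mu\le\sqrt{\lambda\nu}$, so the same upper bounds apply. ∎

## D PROOF OF THEOREM 2

Throughout this appendix, let

$$t=\lceil H/(4S)\rceil,\qquad n=H-2t-2,\qquad m=S-4,\qquad\sigma=1+1/H.$$

The hypotheses give $n,m\ge1$ and $\kappa\ge\sigma$. In the symbols $\pm$ and $\mp$, the upper sign refers to $\beta>0$.

### D.1 Parameters That Attain $\Gamma$

**Lemma 5.** *There are $u\in(0,1]$, $\ell\in[\kappa,\kappa^2]$ and an integer $0\le j\le\min\{m,n\}$ such that*

$$(1-u)\ell+u\lambda=\kappa^2, \tag{10}$$

*and such that $\xi:=\lambda(\ell-1+u)/(u\ell)$ satisfies $\xi\le\lambda^2+2\lambda H$ and*

$$\binom nju^j(1-u)^{n-j}\,\xi^{j/2}\ge\frac{\Gamma}{e^5\kappa^{12}H^4}. \tag{11}$$

*Proof.* For $(u,\ell)$ satisfying (10), put $\eta=(\ell^2-\kappa^2)/(2u\ell)\ge0$ and define $\rho,g$ by (4). Using (10),

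$$1+\frac{2\eta\ell}\lambda=\frac{\ell(\ell-1+u)}{u\lambda}=\frac{\ell^2\xi}{\lambda^2},\qquad\text{so}\qquad\frac{u\sqrt\xi}g=\frac{\ell-1+u}{\eta+1}. \tag{12}$$

Moreover, $(1-u)(\eta+1)+\ell-1+u=\eta+\frac12(\ell+\kappa^2/\ell)$. Hence $1-u+u\sqrt\xi/g=\rho$.

Set $w=u\sqrt\xi/(g\rho)=1-(1-u)/\rho$. For every $j$,

$$\binom nju^j(1-u)^{n-j}\xi^{j/2}=\binom njw^j(1-w)^{n-j}\,\rho^ng^j. \tag{13}$$

The solutions of (10) in $(0,1]\times[\kappa,\kappa^2]$ form a continuous path from the excluded point $(0,\kappa^2)$ to $(u^*,\kappa)$. When $\lambda=\kappa^2$, this path consists of the two segments $\ell=\kappa^2$ and $u=1$. At the first end, $\eta\to\infty$, $\rho\to1$ and $w\to0$. At the second end, $\eta=0$, $g=1$ and $w=w^*$.

We choose the parameters as follows.

- If $m/n<w^*$, take a point of the path with $w=m/n$, and let $j=m$.
- Otherwise take the second end, and let $j\le\lceil nw^*\rceil\le m$ be a mode of $\mathrm{Bin}(n,w^*)$.

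In both cases $j$ is a mode of $\mathrm{Bin}(n,w)$ and $g^j=g^m$. Thus (13) is at least $\rho^ng^m/H$.

In the first case, (12) gives $\eta+1=(\ell-1+u)/(w\rho)\le\ell n$. The bound $\eta+1\le\ell n$ is trivial in the second case. Therefore

$$g\le\kappa^2H,\qquad\xi=(\lambda/\ell)^2+2\eta\lambda/\ell\le\lambda^2+2\lambda H.$$

We also have $\rho\le\kappa^2$ and $1-1/\rho\le w\le m/n$. If $H\le4S$, then $t=1$ and $\rho^{2t+1}\le\kappa^6$. If $H>4S$, then $t\le H/(2S)$ and $n\ge0.7H$. In that case $m/n\le1/2$, so $\ln\rho\le2m/n\le3S/H$ and $\rho^{2t+1}\le e^5$.

By (5),

$$\Gamma\le\rho^ng^m\cdot\rho^{2t+1}g^3\le e^5\kappa^{12}H^3\rho^ng^m,$$

which proves (11). ∎

### D.2 The Hard Instances

Take $u,\ell,j,\xi$ from Lemma 5, and let $p_0=\sigma/\kappa^2\le1/\kappa$. The states are $0,1,\dots,j$, a good state $s_g$, a bad state $s_b$ and a waiting state $s_w$. Write $z=j$. The states $s_g$ and $s_b$, and all unused states, are absorbing.

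**Reference kernel.**

- From $i<j$, every action stays at $i$ with probability $\sigma(1-u)/\ell$, moves to $i+1$ with probability $\sigma u/\lambda$, and otherwise moves to $s_b$. The first two probabilities sum to at most $\sigma/\kappa\le1$.
- From $z$, every action moves to $s_g$ with probability $p_0$, and otherwise to $s_b$.
- From $s_w$, action 1 stays at $s_w$ with probability $p_0$. Every other action moves to $0$ with probability $p_0$. The remaining probability goes to $s_b$.

**Rewards.** Let $\theta=\lambda/\ell\ge1$ and $\zeta=1/(\kappa^2H)$. Define $F(i)=\theta^i$, $F(s_g)=\theta^j$, $F(s_b)=\zeta$, and $F=1$ elsewhere. Put

$$F_h=F^{\tau_h},\qquad\tau_h=\min\{1,(H+1-h)/t\}.$$

Then $F_{H+1}=1$, and $F_{h+1}=F$ for $h\le H-t$. The quantity $[PF_{h+1}](s)$ does not depend on the action. Define the rewards by

$$\beta r_h(s,a)=\ln\frac{F_h(s)}{[PF_{h+1}](s)}+b_h, \tag{14}$$

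with constants $b_h$ chosen below. By backward induction, every policy has the same exponential value $Z_h^0$, and it is proportional to $F_h$.

**Two families.** In Family I, the initial state is $0$. In Family II, it is $s_w$, and the reward is reduced by $1/(H|\beta|)$ for playing an action other than 1 at $s_w$ at a timestep $h\le t$. A policy that prescribes such an action is called *early*. In Family I no policy is early.

In each family, $M_0$ has the reference kernel. For each action $a$, the MDP $M_a$ differs from $M_0$ only in that

$$P(s_g|z,a)=p_0(1\pm\delta),$$

with the remaining probability going to $s_b$. Here $0<\delta\le1/(8H)$.

### D.3 The Instances Belong to $\mathcal M(c,\lambda)$

For $i<j$, let $\alpha_i=\sigma\theta^i/\ell\ge H\zeta$, and let $p_b=P(s_b|i)$. Using (10),

$$[PF](i)=\alpha_i+p_b\zeta\in[\alpha_i,\sigma\alpha_i],\qquad[PF^2](i)=\frac{\kappa^2}\sigma\alpha_i^2+p_b\zeta^2\le\frac{\kappa^2}\sigma\big([PF](i)\big)^2. \tag{15}$$

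**The rewards lie in $[0,1]$.** The logarithm in (14) equals

$$(\tau_h-\tau_{h+1})\ln F(s)-\ln\frac{[PF_{h+1}](s)}{F_{h+1}(s)}.$$

As $s$ varies, the first term ranges over an interval of length at most $(4S/H)(S\ln\lambda+\ln H)$.

The ratio in the second term lies in $[\sigma/\kappa^2,\sigma]$. For the lower bound, $F$ does not decrease in one step with probability at least $\sigma/\kappa^2$. At states $i<j$, this follows from (10) and the convexity of $1/x$. For the upper bound, $PF\le\sigma F$ by (15) and $\ell\ge\sigma$, and Jensen's inequality passes this bound to $F^\tau$ for $\tau\in[0,1]$.

Including the penalty, $\beta r_h$ therefore ranges over an interval of length at most

$$2\ln\kappa+\frac{4S}H(S\ln\lambda+\ln H)+\frac1H.$$

By (8), this is at most $|\beta|$. So $b_h$ can be chosen to make all rewards lie in $[0,1]$. The rewards are the same in all members of a family.

**The reference ratios.** Let $L_h^0=F_{h+1}(s')/[PF_{h+1}](s)$. We claim that every row satisfies

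$$\sum_{s'}P\,(L_h^0)^2\le\kappa^2/\sigma,\qquad L_h^0\le\lambda/\sigma\ \text{ on the support}. \tag{16}$$

This is trivial at absorbing states. At $z$ and $s_w$ there are two successors, and the one with the larger $F$ has probability $p_0$. Hence $L_h^0\le1/p_0=\kappa^2/\sigma$, which implies both bounds.

At $i<j$, the claim for $\tau_{h+1}=1$ follows from (15). For smaller exponents, use the convex function $\varphi(\tau)=\ln[PF^\tau](i)$. The logarithm of the second moment is $\varphi(2\tau)-2\varphi(\tau)$. The logarithm of the largest ratio is $\tau\ln\max F-\varphi(\tau)$, with the maximum taken over the support. Both are nondecreasing in $\tau\ge0$, which proves (16).

**All policies in all instances.** In $M_a$,

$$\frac{Z_h^\pi(z)}{Z_h^0(z)}=1\pm\delta_h\,\mathbb I[\pi_h(z)=a],\qquad\delta_h=\delta\Big(1-\frac{F_{h+1}(s_b)}{[PF_{h+1}](z)}\Big)\in[0,\delta], \tag{17}$$

where $P$ is the reference kernel. For $h\le H-t$ we have $\delta_h\ge\delta/2$.

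At any other state where no penalty is paid, $Z_h^\pi/Z_h^0$ is an average of the same ratios at timestep $h+1$. Hence it lies between $1$ and $1\pm\delta$, except possibly at $s_w$ for $h\le t$.

It follows that $L_h^\pi\le L_h^0/(1-\delta)$ in every row, except the rows at $z$ and the rows at $s_w$ with $h<t$. Since $(1-\delta)^{-2}\le\sigma$, inequality (16) gives (3) for the non-exceptional rows.

In an exceptional row, the successor other than $s_b$ has probability at least $p_0(1-\delta)\ge1/\kappa^2$. Its exponential value is at least that of $s_b$. At $z$ this is immediate, and at $s_w$ it follows from $e^{-1/H}(1-\delta)\ge\zeta$. So $L_h^\pi\le\kappa^2$, which again gives (3).

The same argument with $\delta=0$ covers $M_0$.

### D.4 The Loss of a Policy

Let $q_h^\pi$ be the probability that the tilted reference chain, with kernels $PL_h^0$, is at $z$ at timestep $h$. It does not depend on the actions at $z$. Since $z$ is visited at most once, $\sum_hq_h^\pi\le1$. Define

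$$v=\max_{\pi\text{ not early}}\sum_hq_h^\pi\delta_h\le\delta,\qquad f_a(\pi)=\frac1v\sum_hq_h^\pi\delta_h\,\mathbb I[\pi_h(z)=a],$$

and set $f_a(\pi)=0$ for early $\pi$. Then $\sum_af_a(\pi)\le1$.

We first bound $v$ from below. For $h\le H-t$, by (15), the tilted chain stays at $i<j$ with probability at least $(1-u)/\sigma$ and advances with probability at least $u/\sigma$. From $s_w$, it avoids $s_b$ with probability at least $1/\sigma$.

In Family II, consider a policy that leaves $s_w$ at timestep $t+1$. In either family, at least $n$ transitions are then available between arriving at state $0$ and timestep $H-t$. Comparing paths with $n$ Bernoulli$(u)$ trials, and using $\sigma^H\le e$, gives

$$v\ge\frac\delta{2e}\binom nju^j(1-u)^{n-j}. \tag{18}$$

If $\pi$ is not early, (17) gives $Z^\pi/Z_1^0(s_1)=1\pm vf_a(\pi)$ in $M_a$. Some policy has $f_a=1$. Since the logarithm has slope at least $1/2$ on $(0,2]$,

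$$|\beta|(V^*-V^\pi)\ge\frac v2\big(1-f_a(\pi)\big)\quad\text{in }M_a. \tag{19}$$

In Family I, always playing $a$ gives $f_a=1$ and is optimal. Hence $M_a\in\mathcal M_{\rm st}(c,\lambda)$ in that family.

An early policy pays the penalty with tilted probability at least $1/e$, and the penalty multiplies $e^{\beta R}$ by $e^{\mp1/H}$. In $M_0$ and in every $M_a$, therefore,

$$\frac{Z^\pi}{Z_1^0(s_1)}\le(1+\delta)\Big(1-\frac{1-e^{-1/H}}e\Big)\ \text{ if }\beta>0,\qquad\frac{Z^\pi}{Z_1^0(s_1)}\ge(1-\delta)\Big(1+\frac1{eH}\Big)\ \text{ if }\beta<0.$$

A policy that never leaves $s_w$ has ratio 1. Using $H\ge8$ and $\delta\le1/(8H)$, we obtain

$$|\beta|(V^*-V^\pi)\ge\frac1{6H}\quad\text{for early }\pi. \tag{20}$$

Since $v\le\delta$, inequality (19) holds for early policies as well.

### D.5 Information

Summing over paths, the true probability of going from $0$ to $z$ within an episode is at most

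$$\sigma^H\Big(\frac{u/\lambda}{1-(1-u)/\ell}\Big)^j\le e\,\xi^{-j}. \tag{21}$$

Suppose that the learner's expected number of visits to $z$ in $M_0$ is at most $e\xi^{-j}K'$, for some $K'\ge K_0$. Choose

$$\delta=\sqrt{\frac{A\xi^j}{32eHK'}}.$$

Lemma 5 gives $K_0\ge HA\xi^j$, so $\delta\le1/(8H)$ as required. Note that $M_0$ does not depend on $\delta$.

For $p_1=p_0(1\pm\delta)$ we have $1-p_1\ge1-(1+\delta)/\sigma\ge1/(2H)$. Hence

$$\mathrm{kl}(p_0,p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le4H\delta^2.$$

Let $\mathbb P_a$ be the law of the whole interaction in $M_a$. The chain rule for relative entropy gives

$$\frac1A\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4H\delta^2\,e\,\xi^{-j}K'}A=\frac18.$$

Let $\bar f_a$ denote either $f_a(\hat\pi)$ or $K^{-1}\sum_kf_a(\pi^k)$. By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_{a=1}^A\mathbb E_a\bar f_a\le\frac1A+\frac14\le\frac34.$$

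Choose $a$ with $\mathbb E_a\bar f_a\le3/4$. By (19), (18) and (11), the expected loss of $\hat\pi$ in $M_a$, or respectively the expected regret per episode, is at least

$$\frac v{8|\beta|}\ge\frac{c_1\underline G}{|\beta|\sqrt{K'}} \tag{22}$$

for an absolute constant $c_1>0$.

### D.6 Putting Everything Together

For parts (a) and (b), use Family I. By (21) we may take $K'=K$, and (22) gives both claims.

For part (c), use Family II with $K'=(\underline GK)^{2/3}\ge K_0\ge2$. Let $K_1$ be the expected number of episodes in which the learner plays an early policy in $M_0$.

If $K_1\ge K'/2$, then by (20) the expected regret in $M_0$ is at least $K'/(12H|\beta|)$.

Suppose instead that $K_1<K'/2$. A policy that is not early reaches state $0$ with probability at most $p_0^t\le\kappa^{-t}\le1/K$. By (21), the expected number of visits to $z$ in $M_0$ is at most

$$e\xi^{-j}(K_1+1)\le e\xi^{-j}K'.$$

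By (22), the expected regret in some $M_a$ is then at least

$$\frac{c_1\underline GK}{|\beta|\sqrt{K'}}=\frac{c_1K'}{|\beta|}.$$

Taking $c_0=\min\{c_1,1/12\}$ completes the proof. ∎
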